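# How Much Overlap Does Multi-source Matrix Integration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-source matrix integration, each of $m$ sources observes a principal block of a positive semidefinite matrix of rank $r$. Existing integration guarantees require pairs of sources with at least $r$ common entities. We show that, under random block sampling, it suffices for each source to share about $r$ entities with all the other sources *combined*. When $r\gg\log m$ and a fixed fraction of the population is unobserved, a generic matrix becomes identifiable sharply as the expected total overlap of a source passes $r$. In two further regimes, one of which allows every growth rate of $r$ and $m$, the result is exact: the matrix becomes identifiable when the last source acquires its $r$th shared entity. Least squares is then stable under noise, and a linear algorithm succeeds with about twice the overlap. The proofs rest on a peeling rule that removes one matching of sources for each dimension.

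**Keywords:** Block-wise missingness, data integration, identifiability, low-rank matrix, rigidity.

## 1 Introduction

Matrix completion is usually studied for independently sampled entries. Data integration produces a different pattern. A hospital, or a corpus in one language, reports the relatedness of all pairs in its own vocabulary and of no other pair. Each source thus determines an $r$-dimensional embedding of its entities up to an orthogonal transformation, and these transformations must be learned from shared entities. Shared entities are expensive, since they come from dictionaries or manual code mappings.

The BONMI method of Zhou, Cai and Lu (2021) aligns two sources at a time. Its theory asks every pair to share on the order of $r\log N$ entities, where $N$ is the population size. Zheng and Tang (2024) weaken this to a connected graph of pairs that share $r$ entities. Sequential methods (Bishop and Yu, 2014; Chang et al., 2022) need such a pair in order to start. Zheng, De and Kunisky (2026) optimize all transformations jointly, but they initialize from pairwise alignments, and their analysis concerns ranks one and two.

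A source that shares fewer than $r$ entities with the union of the others can be reflected without changing the data. We prove that, for random blocks, this obstruction determines the threshold. Integration can therefore be possible when pairwise overlaps are about $r/(m-1)$, or are all at most two, so that no pair of sources can be aligned.

Two lines of work are closest to ours. The first is affine rigidity (Whiteley, 1989; Zha and Zhang, 2009; Gortler et al., 2013; Chaudhury et al., 2015), which drops orthogonality and solves a linear system. It tolerates small pairwise overlaps, but it has about twice as many unknowns and in general cannot reach the threshold.

The second is rigidity theory, linked to completion by Singer and Cucuringu (2010) and applied to patch alignment by Kohli et al. (2023). Our sources form a body-and-pin framework on a sphere of dimension $r-1$. The combinatorial theory of such frameworks concentrates on dimensions at most three (Jackson et al., 2026). For independent edges in fixed dimension, rigidity arrives with the minimum degree (Lew et al., 2023), but this fails in high dimension (Peled and Peleg, 2024). For blocks, we find that the local condition stays exact in arbitrarily high dimension.

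The paper makes three contributions: a combinatorial rule that certifies identifiability at any rank, the sharp threshold and exact hitting time in the BONMI sampling model, and deterministic designs whose total overlap is optimal up to an additive constant.

Section 2 presents the model, the rule and the estimators. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the supplement.

## 2 Methodology

### 2.1 Notations

Source $s\in[m]$ covers a set $\mathcal V_s\subseteq[N]$, and $S_i=\{s:i\in\mathcal V_s\}$. Entity $i$ is *private* if $|S_i|=1$ and *shared* if $|S_i|\ge2$. The *design* $H$ is the hypergraph on $[m]$ with one edge $S_i$ for each shared entity, so edges may repeat. An edge of size two is a *pair*, and any other edge is *large*.

The degree $d_s$ is the *total overlap* of source $s$. The *pairwise overlap* is $n_{st}=|\mathcal V_s\cap\mathcal V_t|$. For $B\subseteq[m]$, let $\operatorname{cut}(B)$ count the edges meeting both $B$ and its complement. For a partition $\mathcal P$ of $[m]$, let $\mathcal P(e)$ be the number of parts met by the edge $e$, and put

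$$\operatorname{cr}(\mathcal P)=\sum_{e\in H}(\mathcal P(e)-1)\ \ge\ \frac12\sum_{B\in\mathcal P}\operatorname{cut}(B).\tag{1}$$

Subscripts indicate a subdesign. "With high probability" (whp) means with probability tending to one.

### 2.2 Model

Let $W^*=XX^\top$, where $X\in\mathbb R^{N\times r}$ has rows $x_i$. Write $X_s$ for the rows in $\mathcal V_s$. We observe

$$W^s=X_sX_s^\top+E^s,\qquad s\in[m],\quad m\ge2.$$

The target $W_0^*$ is the principal submatrix of $W^*$ on $\bigcup_s\mathcal V_s$.

Call the design *identifiable* if, for Lebesgue-almost every $X$, $W_0^*$ is the only positive semidefinite matrix of rank at most $r$ with the blocks $X_sX_s^\top$. Call it *unidentifiable* if uniqueness fails for almost every $X$.

**Assumption 1.** The events $i\in\mathcal V_s$ are independent with probability $p>0$, and $(1-p)^m\ge c_0$ for a constant $c_0>0$.

This is the sampling model of Zhou et al. with equal probabilities. It includes their choice $m=\lceil\log\delta/\log(1-p)\rceil$ for fixed $\delta\in(0,1)$ and $p$ bounded away from one. The expected total overlap is

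$$D=Np\{1-(1-p)^{m-1}\}.$$

### 2.3 The Noiseless Case

Two $r$-column factors of the same block differ by an orthogonal matrix. Competing completions therefore come from orthogonal matrices $O_1,\dots,O_m$ such that

$$O_sx_i=O_tx_i\quad\text{for all }i\text{ and all }s,t\in S_i.\tag{2}$$

**Proposition 1.** If $d_s<r$, and both $s$ and some other source have a private entity, then the design is unidentifiable.

For sufficiency we linearize (2) in one extra dimension. Call $H$ *$k$-good* if there are $x_i\in\mathbb R^{k+1}$ for which all skew-symmetric solutions of

$$A_sx_i=A_tx_i\quad\text{for all }i\text{ and all }s,t\in S_i\tag{3}$$

have $A_1=\dots=A_m$. This is a rank condition, so it then holds for almost all $(x_i)$. Every design is $0$-good. Adding or enlarging edges preserves goodness.

**Proposition 2.** If $H$ is $r$-good, then for almost every $X$ all solutions of (2) have $O_1=\dots=O_m$. In particular, $H$ is identifiable.

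This adapts results of Tanigawa (2015) and Jordán (2017). The next proposition is our main tool.

**Proposition 3.** Let $k\ge1$.

(a) *Peeling.* Let $M\subseteq H$. Suppose that $H\setminus M$ is $(k-1)$-good, and that

$$\operatorname{cr}_H(\mathcal P)\ge k(|\mathcal P|-1)\tag{4}$$

for every partition $\mathcal P$ in which each edge of $M$ lies within one part. Then $H$ is $k$-good.

(b) *Attaching.* If the design induced on $V\subset[m]$ is $k$-good, and $v\notin V$ lies in at least $k$ edges meeting $V$, then the design induced on $V\cup\{v\}$ is $k$-good.

To see the gain, consider designs made of pairs. With $M=\emptyset$, condition (4) requires average degree about $2k$. If $M$ is a perfect matching, the relevant partitions have at most $m/2$ parts, and degree $k$ can suffice. Removing $M$ lowers both the degrees and the level $k$ by one, so the step can be repeated.

### 2.4 Estimation from Noisy Matrices

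The least squares estimator is $\widehat W=\widehat Y\widehat Y^\top$, where $\widehat Y$ minimizes $\sum_s\|Y_sY_s^\top-W^s\|_F^2$ over matrices with $r$ columns and rows indexed by $\bigcup_s\mathcal V_s$.

**Proposition 4.** If $H$ is $r$-good, then for almost every $X$ there is $K=K(X,H)<\infty$ such that, for all noise matrices,

$$\|\widehat W-W_0^*\|_F^2\le K\sum_s\|E^s\|_F^2.$$

We also analyze the standard affine relaxation, which takes polynomial time.

**Algorithm 1.**

1. Factor each $W^s$ by its rank-$r$ eigendecomposition, obtaining embeddings $z_i^s$.
2. Minimize $\sum_i\sum_{s,t\in S_i}\|G_sz_i^s-G_tz_i^t\|^2$ over arbitrary $r\times r$ matrices with $G_1=I$.
3. Average $G_sz_i^s$ over $s\in S_i$, and return the Gram matrix of the averages.

## 3 Theoretical Analysis

All parameters may vary together.

**Theorem 5 (Sharp threshold).** Under Assumption 1, let $r/\log m\to\infty$ and fix $\epsilon>0$.

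- If $D\ge(1+\epsilon)r$, then whp the design is $r$-good, and hence identifiable.
- If $D\le(1-\epsilon)r$ and $Np\to\infty$, then whp it is unidentifiable.

**Remark 1.** With $m=\lceil\log\delta/\log(1-p)\rceil$ and $p\to0$, the critical source size is $Np\sim r/(1-\delta)$. The BONMI guarantee requires $Np\gtrsim\sqrt{rN\log N}$.

Now fix $m,p,r$ and add entities one at a time. Let $N^*$ be the first value of $N$ for which $\min_s d_s\ge r$.

**Theorem 6 (Exact threshold).** Under Assumption 1, let $m+r\to\infty$, and suppose that

$$\text{(a) } mp\,(r+\log m)=O(1),\qquad\text{or}\qquad\text{(b) } r=o(\log m).$$

Then whp the design is $r$-good, and hence identifiable, for every $N\ge N^*$, and is unidentifiable for every $N$ with $N^*/2\le N<N^*$.

**Remark 2.** Condition (a) says that at the critical time the sources have size at least of order $(r+\log m)^2$. It imposes no relation between $m$ and $r$. Condition (b) includes the regime of Zhou et al., with fixed rank and $m\asymp1/p\to\infty$.

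**Remark 3.** Suppose all edges are pairs and all degrees equal $r$. Since orthogonal maps preserve length, (2) imposes at most $mr(r-1)/2$ conditions on $(m-1)r(r-1)/2$ parameters. For large $m$ and $r\gg\log m$, the theorems therefore give global uniqueness with asymptotically no surplus equations.

**Theorem 7 (Balanced designs).** There is an absolute constant $C$ with the following property. Suppose every two sources share exactly $a$ entities and no entity lies in three sources. If $(m-1)a\ge r+C$, then the design is $r$-good.

**Remark 4.** When sources have private entities, $(m-1)a\ge r$ is necessary by Proposition 1. On these designs, pairwise and sequential alignment need $a\ge r$. The solution in Step 2 of Algorithm 1 can be unique only if $a\binom m2\ge r(m-1)$, that is, $a\ge2r/m$.

**Theorem 8 (Linear recovery).** Under Assumption 1, for each $\epsilon>0$ there are $C,c>0$, depending only on $\epsilon$ and $c_0$, such that the following holds. If $D\ge\max\{(2+\epsilon)r,\ C\log m\}$, then with probability at least $1-e^{-cD}$, Algorithm 1 recovers $W_0^*$ from noiseless blocks for almost every $X$.

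## 4 Discussion

### 4.1 Limitations

The results concern almost every matrix, whereas Zhou et al. treat every incoherent one. The constant in Proposition 4 is not quantified, so it does not give a minimax rate. We do not provide a polynomial-time method for $r<D<2r$. We also have not proved the exact statement of Theorem 6 when both (a) and (b) fail, although Theorem 5 still locates the threshold if $r\gg\log m$.

### 4.2 Conclusion

Identifiability under random block sampling is governed by the total overlap of a source, and the critical value is the rank. A source's $r$ dictionary entries can be spread over all the other sources. For large $m$ and $r$, about $mr/2$ pairwise entries then suffice, half the number used by alignment along a tree.

---

# Supplementary Material

Sections S.1–S.4 prove the propositions and theorems. The deterministic lemmas they use are proved in Section S.5. A *cover* is a set of edges whose union contains every source.

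## S.1 Proofs of Propositions 1–4

**Proof of Proposition 1.** Choose a unit vector $u$ orthogonal to the shared vectors of source $s$, and reflect all vectors of that source in $u^\perp$. No observed block changes. For private entities $i$ of $s$ and $j$ of another source, the $(i,j)$ entry changes by $-2\langle u,x_i\rangle\langle u,x_j\rangle$. This is nonzero almost everywhere. ∎

**Proof of Proposition 2.** An $r$-good design is connected. It also has $d_s\ge r$ for all $s$, because any $r-1$ vectors in $\mathbb R^{r+1}$ are annihilated by a nonzero skew matrix.

Fix a shared entity $j$. Take vectors in $\mathbb R^{r+1}$ witnessing goodness, rotated so that $x_j$ lies on the last axis. Project the other vectors onto $\mathbb R^r$. If skew matrices $B_s$ solve (3) for the projected vectors with $j$ omitted, then $\operatorname{diag}(B_s,0)$ solves the original system. Hence:

$(*)$ For almost every $X\in\mathbb R^{N\times r}$, system (3) with $j$ omitted has only constant solutions.

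We next show that (2) with $j$ omitted has finitely many solutions with $O_1=I$, for almost every $X$. Delete $j$ and the unobserved entities, and add $r$ private entities to each source. This does not affect those solutions. Let $n$ be the resulting number of entities, and put $f(Y)=(Y_sY_s^\top)_s$.

If $X_s$ has full column rank, then $X_s\Delta_s^\top+\Delta_sX_s^\top=0$ forces $\Delta_s=X_sA_s$ with $A_s$ skew. By $(*)$, $df$ has rank $\rho=nr-\binom r2$ almost everywhere, and therefore rank at most $\rho$ everywhere.

Let $Z$ be the set where the rank is smaller. Splitting $Z$ into finitely many smooth semialgebraic pieces shows that $\dim f(Z)<\rho$. Every nonempty open set has an image of dimension $\rho$. Thus the semialgebraic set $f^{-1}(f(Z))$ has empty interior, and so has measure zero.

For $X$ outside this set, the constant rank theorem makes $f^{-1}(f(X))$ a manifold of dimension $\binom r2$. It is compact because the diagonal is observed. The group $O(r)$ acts freely on it, so the orbits are open and finite in number. Distinct solutions with $O_1=I$ give distinct orbits, which proves finiteness.

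These solutions do not depend on $x_j$. Almost every $x_j$ avoids the finitely many proper subspaces $\ker(O_s-O_t)$ with $O_s\ne O_t$. So every solution of the full system (2) is constant on $S_j$. This holds for every $j$, and $H$ is connected. ∎

For Proposition 3 we use the following theorem, which goes back to Whiteley (1989).

> If (4) holds for all partitions, then for almost all $y_i\in\mathbb R^k$, the equations $\langle y_i,u_s-u_t\rangle=0$ for $s,t\in S_i$ force $u_1=\dots=u_m$.

In this form it follows from Theorem 2.11 of Alrabiah et al. (2024), based on Brakensiek et al. (2023), which gives a nonzero maximal minor even for $y_i=(1,z_i,\dots,z_i^{k-1})$. Placing points in special position, as we do next, is a standard device in rigidity theory; compare Krivelevich et al. (2023).

**Proof of Proposition 3.** (a) Put $x_i=(0,1)\in\mathbb R^k\times\mathbb R$ for entities in $M$. Put $x_i=(y_i,0)$, with generic $y_i$, for the others. Write

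$$A_s=\begin{pmatrix}B_s&u_s\\-u_s^\top&0\end{pmatrix}.$$

System (3) says that $u_s=u_t$ along edges of $M$, and that $B_sy_i=B_ty_i$ and $\langle y_i,u_s-u_t\rangle=0$ along the other edges. The $B_s$ agree because $H\setminus M$ is $(k-1)$-good. Contract the components of $M$. The contracted design satisfies (4) for all partitions, so the $u_s$ agree by the quoted theorem.

(b) For generic vectors, all $A_s$ with $s\in V$ equal one matrix $A$. The skew matrix $A_v-A$ annihilates $k$ independent vectors in $\mathbb R^{k+1}$. Its rank is even and at most one, so it vanishes. ∎

**Proof of Proposition 4.** Define $f$ as above, now for the original design. For almost every $X$, the fiber through $X$ is its orbit, by Proposition 2. Moreover $\ker df_X=\{XA:A\text{ skew}\}$, by $(*)$ and $d_s\ge r$.

Suppose $\|YY^\top-W_0^*\|_F/\|f(Y)-f(X)\|\to\infty$ along a sequence. The sequence is bounded, since the observed diagonal gives $\|f(Y)\|\ge\|Y\|_F^2/\sqrt N$. Hence $f(Y)\to f(X)$. After rotating each $Y$ as close to $X$ as possible, we have $Y=X+\Delta$ with $\Delta\to0$ and $\Delta\perp\ker df_X$. The denominator is then at least a constant times $\|\Delta\|_F$, a contradiction.

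The ratio is therefore bounded. Finally, optimality gives $\|f(\widehat Y)-f(X)\|^2\le4\sum_s\|E^s\|_F^2$. ∎

## S.2 Proof of Theorem 5

Assumption 1 gives $mp=O(1)$ and $1-(1-p)^b\ge c_0bp$ for $b\le m$. Consequently,

$$\mathbb E\,n_{st}=\alpha D,\qquad \alpha=\frac p{1-(1-p)^{m-1}}=O(1/m).\tag{S.1}$$

For $1\le b=|B|\le m/2$, concavity also gives

$$\mathbb E\operatorname{cut}(B)=N\{1-(1-p)^b\}\{1-(1-p)^{m-b}\}\ge D\max\{1,c_0b/2\}.\tag{S.2}$$

Given that an entity is shared and lies in source $s$, the size of its edge is stochastically at most $2+\operatorname{Bin}(m-2,p)$.

If $D\le(1-\epsilon)r$, then $d_1<r$ whp by Chernoff's inequality. Each source has a binomial number of private entities with mean at least $c_0Np\to\infty$. Proposition 1 applies.

Now let $D\ge(1+\epsilon)r$. Passing to subsequences, we may assume that $m$ is constant or tends to infinity.

**Constant $m$.** Each possible edge occurs a number of times that is within $O_P(\sqrt D)$ of its mean, and the mean depends only on the size of the edge. So whp $H$ contains a symmetric design of degree $(1-o(1))D$, and Lemma S.3 applies.

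**Growing $m$.** Fix $\gamma>0$ with $(1-6\gamma)(1+\epsilon)\ge1$. Split the entities into groups $R,R',F$ in proportions $\gamma,\gamma,1-2\gamma$. Since $D\gg\log m$, Chernoff's inequality and union bounds give, whp,

$$\mu:=\max_{s\ne t}n_{st}=o(D),\qquad\operatorname{cut}_R(B)\ge c_0\gamma D|B|/4\quad(|B|\le m/2).$$

Let $D_j$ be the expected degree of a source in the edges of $F$ of size $j$. By Markov's inequality, $\sum_{j>J}D_j\le\gamma D$ for a constant $J$. Discard these sizes, and also those with $D_j<\gamma D/J$. For each remaining size, whp all degrees are $(1+o(1))D_j$.

By Pippenger and Spencer (1989), a $j$-uniform hypergraph, with $j$ fixed and repeated edges allowed, splits into $(1+o(1))\Delta$ matchings if its degrees are $(1+o(1))\Delta$ and its codegrees are $o(\Delta)$. Applying this to each size gives at least $(1-5\gamma)D$ matchings, and each source is missed by only $o(D)$ of them.

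Assign each edge of $R'$ to a uniformly random one of its sources. Whp every source receives $\Omega(D)$ edges. Each source adds one of these to each matching that misses it. We obtain at least $(1-5\gamma)D\ge r+2\mu$ disjoint covers, and Lemma S.1(c) finishes the proof. ∎

## S.3 Proof of Theorem 6

Let entities arrive as a Poisson process of rate $\Lambda=1/[p\{1-(1-p)^{m-1}\}]\ge1$. Different membership sets then arrive independently. The rates are as follows:

- $d_s$ grows at rate $1$, and $n_{st}$ at rate $\alpha$.
- Large edges through $s$ arrive at rate $\beta\le mp$.
- A given pair arrives at rate $(1-\beta)/(m-1)$.
- Edges containing $j\ge2$ given sources arrive at rate $\alpha p^{j-2}\le(C/m)^{j-1}$.

Let $T_s$ be the time at which $d_s$ reaches $r$, and let $\tau=\max_sT_s=T_v$. Passing to subsequences leaves the three cases below. In each we show that $H(\tau)$ is $r$-good whp, and in each $\tau\to\infty$ in probability.

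This also gives the converse. Private entities arrive at each source at rate at least $c_0$, independently of the edges. So $v$ and another source both have one among the first $O_P(\Lambda)=o_P(N^*)$ entities. Since $d_v<r$ before time $\tau$, Proposition 1 applies.

### S.3.1 The case $m\to\infty$ and $\log r=o(\log m)$

This case contains (b). Put $t_+=10(r+\log m)=m^{o(1)}$, so that $\tau\le t_+$ whp. Define $t_-$ by $\mathbb P(\operatorname{Poi}(t_-)<r)=(\log m)/m$. Then $\log m-\log\log m\le t_-\le t_+$. We use the elementary bounds

$$\begin{aligned}\mathbb P(\operatorname{Poi}(\lambda-x)\le j)&\le e^x\,\mathbb P(\operatorname{Poi}(\lambda)\le j),\\ \mathbb P(\operatorname{Poi}(\lambda)\le j)&\le(1+\lambda/j)\,\mathbb P(\operatorname{Poi}(\lambda)\le j-1).\end{aligned}\tag{S.3}$$

The expected number of sources with $d_s(t_-)<r$ is $\log m$. Two given sources both have this property with probability at most $e^{\alpha t_-}(\log m/m)^2$: ignore their common edges when counting the second degree, and use (S.3). Since $\alpha t_-\to0$, Chebyshev's inequality gives $\tau>t_-$ whp.

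Choose $\ell$ with $\log t_+\ll\ell\ll\log m$. Let $R$ consist of the edges arriving in $(t_--\ell,t_-]$. Define $F$ and $h$ as follows.

- Under (a), $F$ consists of the pairs arriving by time $t_--\ell$, and $h=r+8$.
- Under (b), $F$ consists of all edges arriving by that time, and $h=2r+6$.

Call a source *low* if its degree in $F$ is less than $h$. This degree has mean $t_--o(\log m)$, even if we ignore edges meeting two other prescribed sources. Under (a), this uses $\beta t_+=O(1)$. By (S.3), the probability of being low, even with those edges ignored, is at most

$$e^{o(\log m)}(1+t_+/r)^{h-r}(\log m)/m=m^{-1+o(1)}.$$

Whp, the following statements hold at time $t_+$.

1. All degrees are at most $2t_+$, all $n_{st}\le2$, and at most $\sqrt m$ sources are low.
2. No two low sources are adjacent or have a common neighbor.
3. If $b=|B|\le m/t_+^3$, then $Q_B:=\sum_e(|e\cap B|-1)_+\le2b$.
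4. If $m/t_+^3<b\le m/2$, then $\operatorname{cut}_R(B)\ge c_0\ell b/4$.

Statement 1 follows from Chernoff's inequality, $m^2(\alpha t_+)^3\to0$, and Markov's inequality.

For statement 2, compute each low degree without the edges meeting the other sources involved. The two degrees and the connecting edges are then independent. The failure probability is at most $m^2m^{-2+o(1)}\{\alpha t_++m(\alpha t_+)^2\}\to0$.

For statement 3, put $\theta=m/(bt_+)\ge1$. Then

$$\mathbb E\,\theta^{Q_B}\le\exp\Big\{t_+\sum_{j\ge2}\binom bj(C\theta/m)^{j-1}\Big\}\le e^{C'b}.$$

The failure probability for size $b$ is at most $(em/b)^be^{C'b}\theta^{-2b}\le(C''/t_+)^b$, and these bounds sum to $o(1)$.

For statement 4, there are at most $(et_+^3)^b$ sets of size $b$. By (S.2), each fails with probability at most $e^{-c\ell b}$.

Delete the low sources and all their edges from $F\cup R$, and call the remainder the *core*. By statements 1 and 2, each core source loses at most two edges. In total, $R$ loses at most $2t_+\sqrt m$ edges. So a core set of size between $m/t_+^3$ and $m/2$ still has $\operatorname{cut}_R(B)\ge2r$.

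For smaller sets, an edge with $j\ge2$ members in $B$ contributes $j\le2(j-1)$ to the degree sum. By statement 3, every subdesign of the core with minimum degree $\delta$ satisfies

$$\operatorname{cut}(B)\ge b\delta-2Q_B\ge b(\delta-4).\tag{S.4}$$

Under (b), take $\delta=2r+4$ and apply Lemma S.1(a). Under (a), Lemma S.2 gives $r+4$ disjoint covers of the core within $F$. By (S.4), any $k+4$ of them have $\operatorname{cut}(B)\ge2k$ for $2\le b\le m/t_+^3$, so Lemma S.1(b) applies.

In both cases the core is $r$-good. At time $\tau$, each low source lies in at least $r$ edges, all of which meet the core by statement 2. Proposition 3(b) attaches the low sources.

### S.3.2 The case $m\to\infty$ and $r\ge m^c$, with fixed $c\in(0,1]$

Here (a) holds, so $\beta r=O(1)$. Set $\eta=c/20$ and

$$w=\Big\lceil C\Big(\sqrt{\tfrac{r\log m}m}+\log m\Big)\Big\rceil,\quad L=\sqrt r\,m^{-3\eta},\quad t_-=r+\sqrt{2(1-\eta)r\log m}.$$

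Then $w=o(L)$. For large $C$, Chernoff's inequality and its maximal form show that whp:

- $\tau\le2r$;
- each source lies in at most $w$ large edges by time $2r$;
- $|n_{su}(t)-\alpha t|\le w$ for all $s\ne u$ and all $t\le2r$.

Since $w$ and $\log m$ are $o(\sqrt r)$, Stirling's formula gives

$$\mathbb P\{\operatorname{Poi}(t_--O(1))<r-O(w)\}=m^{-1+\eta+o(1)}.\tag{S.5}$$

*The time $\tau$ exceeds $t_-$.* Finner's inequality (1992) states that $\mathbb P(\bigcap_sA_s)\le\prod_s\mathbb P(A_s)^{1/2}$ if the events depend on independent variables, each of which affects at most two events. Let $A_s$ be the event that $s$ lies in at least $r-w$ pairs at time $t_-$. By (S.5), $\mathbb P(\bigcap_sA_s)\to0$. Hence $\tau>t_-$ whp.

*Every source other than $v$ has surplus degree.* Fix distinct $u,s$ and condition on all edges through $u$. Suppose $t_-<T_u\le2r$ and $|n_{su}(T_u)-\alpha T_u|\le w$. The variable $d_s(T_u)-n_{su}(T_u)$ is Poisson with mean $\lambda=(1-\alpha)T_u$. For $d_s(T_u)\in[r,r+L]$, it must take one of at most $L+1$ values $j$, each satisfying

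$$r/2\le j\le\lambda-(T_u-r-L-w).$$

Each such value has probability at most

$$j^{-1/2}e^{-(\lambda-j)^2/(2\lambda)}\le r^{-1/2}m^{-1+\eta+o(1)}.$$

Also $\mathbb P(T_u>t_-)=m^{-1+\eta+o(1)}$. Summing over $u$, $s$ and $j$ gives $m^{-\eta+o(1)}$. Thus whp $d_s(\tau)>r+L$ for all $s\ne v$.

*Reduction to Lemma S.5.* Let $R$ consist of the pairs that avoid $v$ and arrive by time $L/4$. Since $L\gg\log m$, whp its degrees are at most $L/2$, and $\operatorname{cut}_R(B)\ge L|B|/16$ for all $B\subseteq[m]\setminus\{v\}$ with $|B|\le(m-1)/2$. The union bound here covers every possible $v$.

Let $F$ consist of the other pairs present at time $\tau$, together with the large edges through $v$, each shrunk to a pair through $v$. In $F$, source $v$ has degree $r$, and the others have degree at least $r+L/2-w$. Since $\alpha L/4\le w$, all multiplicities of $F$ lie in $[\alpha\tau-4w,\alpha\tau+w]$. Lemma S.5 applies with $6w$ in place of $w$.

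### S.3.3 The case of constant $m$ and $r\to\infty$

For $m=2$, use Proposition 3(b). Let $m\ge3$. By (a), $\beta=O(1/r)$ and $\alpha\le1/2+o(1)$. We have $\tau=(1+o_P(1))r$. At time $\tau$ there are $O_P(1)$ large edges, and each pair occurs $(1+o_P(1))r/(m-1)$ times.

Repeat the conditioning of Section S.3.2. Whp $\lambda\ge r/3$, so every Poisson point probability is $O(r^{-1/2})$. Hence whp $d_s(\tau)>r+r^{1/4}$ for all $s\ne v$. Shrink the large edges through $v$ to pairs through $v$, discard the other large edges, and apply Lemma S.6. ∎

## S.4 Proofs of Theorems 7 and 8

**Proof of Theorem 7.** For bounded $m$, use Lemma S.3. For all sufficiently large $m$, there is a simple graph $R$ on $m-1$ of the sources with degrees at most an absolute constant $\Delta$, and with $\operatorname{cut}_R(B)\ge80|B|$ for $|B|\le(m-1)/2$ (Bollobás, 1988). Remove one copy of $R$ from the design, leaving $F$. The multiplicities of $F$ are $a$ or $a-1$. If $(m-1)a\ge r+\Delta+80$, then Lemma S.5 applies with $w=2$. ∎

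**Proof of Theorem 8.** By (S.2) and Chernoff's inequality, a set of size $b\le m/2$ has cut less than $2r$ with probability at most $e^{-c'bD}$. By a union bound and Lemma S.1(a), with probability at least $1-e^{-cD}$, (4) holds with $k=r$ for all partitions.

Write $z_i^s=Q_sx_i$ with $Q_s$ orthogonal. The minimum in Step 2 is zero. Applying the theorem quoted in Section S.1 to each row of the matrices $G_sQ_s$ shows that they all equal $Q_1$. The averaged embeddings are therefore $Q_1x_i$. ∎

## S.5 Details of the Proofs

To *peel $M$ at level $k$* means to apply Proposition 3(a), replacing the current design $H$ by $H\setminus M$ and $k$ by $k-1$. Starting at level $r$, it suffices to reach a $k$-good design at some level $k\ge0$.

**Lemma S.1.**

(a) If $\operatorname{cut}(B)\ge2r$ for $1\le|B|\le m/2$, then (4) holds with $k=r$ for all partitions, and $H$ is $r$-good.

(b) Let $R,C_1,\dots,C_{r+L}$ be disjoint subdesigns of $H$, where each $C_j$ is a cover. Suppose that for each $k\in[r]$, the design $R\cup C_1\cup\dots\cup C_{k+L}$ has $\operatorname{cut}(B)\ge2k$ for $2\le|B|\le m/2$. Then $H$ is $r$-good.

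(c) The cut condition in (b) holds with $L=2\mu$ if the union of the covers has pairwise overlaps at most $\mu$, and $\operatorname{cut}_R(B)\ge4\mu|B|$ for $|B|\le m/2$.

*Proof.* All but at most one part of a partition have size at most $m/2$. So (1) gives (a), on peeling the empty set at each level. For (b), peel $C_{k+L}$ at level $k$. The relevant partitions have no singleton part, and (1) again gives (4).

For (c), let $b=|B|$. Counting edges that meet $B$ in exactly one source gives $\operatorname{cut}(B)\ge b\{k-(b-3)\mu\}$. This is at least $2k$ if $b\in\{2,3\}$ or $4\le b\le k/(2\mu)$. For $b>k/(2\mu)$, the design $R$ suffices. ∎

**Lemma S.2 (Gupta, 1974).** A multigraph with degrees at least $\delta$ and multiplicities at most $\mu<\delta$ contains $\delta-\mu$ disjoint covers.

*Proof.* Move surplus edge ends to new leaves, so that every original vertex has degree $\delta$. Vizing's theorem gives a proper edge coloring with $\delta+\mu$ colors. Erase $2\mu$ colors. An original vertex that misses $x\le\mu$ of the remaining colors has $\mu+x\ge2x$ erased edges. Orient the erased edges so that in-degree and out-degree differ by at most one at each vertex. Each original vertex now gives its missing colors to $x$ of its outgoing edges. ∎

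Call a design *symmetric* if the multiplicity of each possible edge depends only on its size.

**Lemma S.3.** A symmetric design of degree at least $r+m\cdot m!$ is $r$-good.

*Proof.* We first show that a symmetric design of degree $d$, whose edges all have size at least $j$, satisfies

$$\operatorname{cr}(\mathcal P)\ge d(|\mathcal P|-1)\quad\text{if }\mathcal P\text{ has at most }j-1\text{ singletons.}\tag{S.6}$$

By linearity, consider a single edge size $i\ge j$. There are $dm/i$ edges, so we need $\mathbb E\,\mathcal P(e)-1\ge(i/m)(|\mathcal P|-1)$ for a uniform $i$-set $e$. This is clear for $i=m$.

For $i<m$, a part of size $b$ is missed with probability $(1-i/m)(1-g(b))$, where

$$g(b)=1-\binom{m-b}i\Big/\binom{m-1}i.$$

The required inequality is thus equivalent to $\sum_{B\in\mathcal P}g(|B|)\ge1$. The function $g$ is concave on the integers and equals one for $b\ge m-i+1$. Also $g(2)=i/(m-1)\ge2/(m-i+1)$. Hence $g(b)\ge\min\{1,b/(m-i+1)\}$ for $b\ge2$. The non-singleton parts contain at least $m-i+1$ sources, which proves (S.6).

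A *round* of size $j$ peels, in turn, the $m!$ images under permutations of a family of $\lfloor m/j\rfloor$ disjoint $j$-sets. It uses each $j$-set the same number $u_j$ of times. It lowers the level by $m!$ and the degree by at most $m!$.

Round the multiplicity of the $j$-sets down to a multiple of $u_j$, for each $j$. The degree remains at least $r+m!$. Now perform rounds, always of the smallest size present, and stop when the level reaches zero. The inequality $d\ge k+m!$ holds at the start of each round. Throughout that round, the design contains the symmetric design left at its end, whose degree is at least $k$. Each peeled family misses at most $j-1$ sources, so (S.6) gives (4). ∎

**Lemma S.4.** Let a weighted graph have degrees at least $k$, and $\operatorname{cut}(B)\ge2k(m-2)/(m-1)$ for $2\le|B|\le m-2$. Let $\mathcal P$ have $q\ge2$ parts, at most one of them a singleton. Then (4) holds. Unless $\mathcal P$ consists of a singleton and its complement, we even have

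$$\operatorname{cr}(\mathcal P)\ge k(q-1)+\frac{k(m+1-2q)}{2(m-1)}.\tag{S.7}$$

*Proof.* The exceptional case is the degree bound. Otherwise $m\ge4$, every part has cut at least $k$, and at least $q-1$ parts have cut at least $2k(m-2)/(m-1)$. Now (1) gives (S.7), and $q\le(m+1)/2$ gives (4). ∎

**Lemma S.5.** Let $m\ge3$ and let $w\ge1$ be an integer. Let $F$ and $R$ be edge-disjoint multigraphs, on $[m]$ and $[m]\setminus\{v\}$ respectively. Suppose that:

- any two multiplicities of $F$, including zero ones, differ by less than $w$;
- in $F$, source $v$ has degree at least $r$, and all others have degree at least $r+40w$;
- $\operatorname{cut}_R(B)\ge40w|B|$ for $B\subseteq[m]\setminus\{v\}$ with $|B|\le(m-1)/2$.

Then $F\cup R$ is $r$-good.

*Proof.* The complete graph splits into matchings that each miss at most one vertex. Peel these from $F$ in cyclic order, as long as $k\ge1$ and the least multiplicity $\nu$ is at least $8w$. Multiplicities always differ by at most $w$, and no surplus $d_s-k$ decreases.

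Lemma S.4 justifies each step. Indeed, $n_{st}\le d_s/(m-1)+w$, so

$$\operatorname{cut}_F(\{s,t\})\ge(d_s+d_t)\frac{m-2}{m-1}-2w\ge2k\frac{m-2}{m-1}.$$

For $3\le|B|\le m-3$, we have $m\ge6$ and $k\le(m-1)(\nu+w)$. Therefore

$$\operatorname{cut}_F(B)\ge3(m-3)\nu\ge2(m-2)(\nu+w)\ge2k\frac{m-2}{m-1}.$$

Suppose the process stops with $k\ge1$. Then all multiplicities are at most $\mu=10w$, and $F-v$ has degrees at least $k+3\mu$. By Lemmas S.2 and S.1(c), $(F-v)\cup R$ is $k$-good. Proposition 3(b) attaches $v$. ∎

**Lemma S.6.** Fix $m\ge3$ and let $r\to\infty$. Suppose a multigraph $F$ has multiplicities $(1+o(1))r/(m-1)$, degrees at least $r$, and total surplus $Z=\sum_s(d_s-r)\to\infty$. Then $F$ is eventually $r$-good.

*Proof.* We keep all degrees at least $k$, and all multiplicities at least $(1-m^{-3})r/(m-1)$. Apply (S.7) to the complete graph with weights $k/(m-1)$. Passing to $F$ loses at most $k/(2m^2)$. Together with the degree bound, this shows:

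$(**)$ Inequality (4) holds for every partition with at most one singleton and at most $\max\{2,m/2\}$ parts.

*Odd $m$.* Peel every matching that misses exactly one source $T=\lfloor\gamma r\rfloor$ times in succession, where $\gamma=\gamma(m)>0$ is small enough to preserve the multiplicity bound. For $m=3$, $(**)$ justifies this.

For $m\ge5$, only the partition into the components of the matching $M$ remains to be checked. For it, (4) reads

$$n(M):=\sum_{\{s,t\}\in M}n_{st}\ \le\ \Gamma:=|F|-k(m-1)/2.$$

Peeling leaves $\Gamma$ unchanged and never increases $n(M)$. Initially $|F|\ge mr/2$, so $\Gamma\ge|F|/m$, which is the average of $n(M)$. Thus some matching has $n(M)\le\Gamma$, and all have $n(M)\le\Gamma+o(r)$.

Start with that matching. Order the others so that each shares a pair with an earlier one. This is possible because the disjointness graph on pairs is connected for $m\ge5$. When the turn of a later matching comes, $n(M)$ has fallen by at least $T$, so the step is valid.

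At the end, every source has been missed at least $T$ times, so $d_s\ge k+T$. The multiplicities still differ by $o(r)$. Hence $F$ contains a symmetric design of degree $k+T-o(r)$, and Lemma S.3 applies.

*Even $m$.* We first equalize the degrees. Let $s$ and $u$ have the largest and smallest degrees. If these differ by at least two, peel two distinct pairs through $s$ that avoid $u$, together with a perfect matching of the remaining $m-4$ sources other than $u$. This is valid by $(**)$, and it moves one unit of surplus from $s$ to $u$. After $O(Z)=o(r)$ steps, the degrees differ by at most one.

We next equalize the multiplicities. Differences of perfect matchings span the edge weightings with all degrees zero. Indeed, they include all alternating four-cycles, and a weighting orthogonal to those has the form $a_s+a_t$. With $\bar n$ the mean multiplicity, we can therefore write

$$n_{st}=\bar n+\sum_Mc_M\mathbf 1\{\{s,t\}\in M\}+O(1),\qquad c_M=o(r),$$

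where $M$ runs over the perfect matchings. Add a common $o(r)$ constant to make all $c_M$ nonnegative, round them to integers, and peel each $M$ that many times. These steps are valid by $(**)$.

The multiplicities now differ by $O(1)$, and every surplus is still at least $Z/m-1$. So $F$ contains a symmetric design of degree $k+Z/m-O(1)$, and Lemma S.3 applies. ∎
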